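# Kendall's tau and Spearman's rho for elliptical location-scale mixture and skew-elliptical copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain formulas for Kendall's tau and Spearman's rho for all elliptical location-scale mixture copulas and all skew-elliptical copulas. This removes the normality assumption from the formulas of Lu (2024) and requires neither a density nor moments. For a skew-elliptical copula, Kendall's tau is the expectation of an elementary function of one random variable, the ratio of two independent radii. We deduce that, for every fixed skewness vector and radial distribution, Kendall's tau increases strictly with the pseudo-correlation $\rho$, with slope between $4/\pi-9/8$ and $4/\pi$ on the scale $\arcsin\rho$. Monotonicity was open even for the skew-$t$ copula. We also find the sharp bound on the departure of Kendall's tau from its elliptical value, and prove monotonicity of Spearman's rho in the single-skew case and, for unimodal generators, the equi-skew case.

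## 1. Introduction

Kendall's tau and Spearman's rho measure dependence through the orderings of a few independent observations. If $X,X',X''$ are independent copies of a bivariate vector with continuous marginals, then

$$
\tau=\mathbb E\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2'),\qquad
\rho_S=3\,\mathbb E\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2''). \tag{1}
$$

Both are functions of the copula [13, Chapter 5]. A formula linking them to copula parameters therefore gives a rank-based estimator, provided that it can be inverted.

The model example is an elliptical copula with pseudo-correlation $\rho$. Whatever its radial distribution,

$$
\tau=\frac2\pi\arcsin\rho; \tag{2}
$$

see [5, 10]. Spearman's rho does depend on the radial distribution, and was computed for normal scale mixtures by Heinen and Valdesogo [7].

Under asymmetry, the available results rest on the normal distribution. Heinen and Valdesogo [8] treated the skew-normal copula. The most general results we know are those of Lu [11, Theorems 1 and 2], for normal location-scale mixtures and skew-normal scale mixtures. For the second class, which contains the skew-$t$ distribution of Azzalini and Capitanio (AC) [2], Lu writes $\tau$ and $\rho_S$ as expected normal orthant probabilities in dimensions four and five.

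Two problems are left open in [11]. The first is the extension to the skew-elliptical class of Branco and Dey [4]. The proofs in [11] use the independence of uncorrelated normal variables, which fails for other elliptical laws. The second is whether the rank correlations increase with $\rho$ when the skewness vector $\alpha$ is fixed. Lu proves this for $\tau$ when $\alpha_1=\alpha_2$ or $\alpha_1\alpha_2=0$, and gives numerical evidence otherwise. As explained in [11], the monotonicity statements of [8] hold a different skewness vector fixed, whose admissible values change with $\rho$.

We solve the first problem for both coefficients and the second for Kendall's tau. Theorem 1 gives $\tau$ and $\rho_S$ for a single class that contains both classes of [11] and every skew-elliptical copula. Theorem 2 goes further for skew-elliptical copulas: it expresses $\tau$ as (2) minus two explicit corrections. Its proof finds, by a reflection argument, the exact law of the direction of the difference of two observations. For skew-normal scale mixtures, the resulting formula contains no normal cdf.

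Theorem 3 shows that $\tau$ is strictly increasing in $\rho$ for every $\alpha$ and every radial distribution, with uniform bounds on the slope. This does not follow from a pointwise ordering of the copulas, which fails already in the skew-normal family. For Spearman's rho we prove monotonicity in the two settings where [11] proves it for Kendall's tau. Its monotonicity for arbitrary $\alpha$ is not settled here.

Section 2 defines the models, and Sections 3 and 4 state the results. Section 5 treats inversion, Section 6 concludes, and Section 7 contains the proofs.

We write $\varrho(\rho)$ for the $2\times2$ correlation matrix with off-diagonal entry $\rho$, and $-i$ for the index in $\{1,2\}$ other than $i$. The symbol $\chi_k$ denotes a chi variable with $k$ degrees of freedom, independent of the other variables present. Also, $x_+=\max(x,0)$, "med" is the median of three numbers, and $\operatorname{as}(x)=\arcsin(\operatorname{med}\{-1,x,1\})$.

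## 2. Two general classes of asymmetric copulas

Since rank correlations concern pairs of variables, we define both classes in dimension two.

### 2.1. Elliptical location-scale mixture copulas

Let $G$ be any distribution on $\mathbb R\times(0,\infty)$. Let $(M,S)\sim G$, and let $\Theta$ be independent and uniform on $[0,2\pi)$. For $\rho\in[-1,1]$ and $\beta\in\mathbb R^2$, put

$$
X_1=\beta_1M+S\cos\Theta,\qquad X_2=\beta_2M+S\cos(\Theta-\arccos\rho). \tag{3}
$$

Given $M$, this vector is elliptical with centre $M\beta$. Its marginals are continuous because $S>0$.

**Definition 1.** The elliptical location-scale mixture copula $C_{\rm me}(\rho,\beta,G)$ is the copula of (3).

Normal location-scale mixtures with mixing variable $W$ are the case $(M,S)=(W,\sqrt W\chi_2)$.

### 2.2. Skew-elliptical copulas

For $\rho\in(-1,1)$ and $\alpha\in\mathbb R^2$, let $\mathrm P=\varrho(\rho)$ and

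$$
c=(1+\alpha^\top\mathrm P\alpha)^{-1/2},\quad \delta=c\,\mathrm P\alpha,\quad h_i=\sqrt{1-\delta_i^2},\quad
\alpha_i^\dagger=\frac{\delta_i}{h_i},\quad \rho^\dagger=\frac{\rho-\delta_1\delta_2}{h_1h_2}. \tag{4}
$$

Define the unit vectors $b_1=(h_1,0,\delta_1)^\top$ and $b_2=(h_2\rho^\dagger,h_2\sqrt{1-\rho^{\dagger2}},\delta_2)^\top$. They satisfy $b_1^\top b_2=\rho$.

Let $H$ be any distribution on $(0,\infty)$. Let $Y=RU$, where $R\sim H$ and $U$ is independent and uniform on the unit sphere of $\mathbb R^3$. The skew-elliptical vector of [4] is

$$
X=\big((b_1^\top Y,\ b_2^\top Y)\mid Y_3>0\big). \tag{5}
$$

**Definition 2.** The skew-elliptical copula $C_{\rm se}(\rho,\alpha,H)$ is the copula of (5). At $\rho=\pm1$ the same construction gives $X_2=\pm X_1$, and hence the Fréchet bounds.

Skew-normal scale mixtures, with the parameters used in [11], are the case $R=\sqrt W\chi_3$. Definition 2 also covers bounded laws and laws with tails lighter than normal.

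By Archimedes' theorem, $U_3$ is uniform on $(-1,1)$ and independent of the angle of $(U_1,U_2)$. Dividing $X_i$ by $h_i$ therefore puts (5) in the form (3):

$$
C_{\rm se}(\rho,\alpha,H)=C_{\rm me}(\rho^\dagger,\alpha^\dagger,G_H),\qquad G_H=\text{law of }\big(RL,\ R\sqrt{1-L^2}\big), \tag{6}
$$

where $L$ is uniform on $(0,1)$ and independent of $R$. This is the additive representation of skew-elliptical laws; compare [2].

## 3. Kendall's tau and Spearman's rho for elliptical location-scale mixture copulas

### 3.1. Formulas

The bivariate normal cdf of [11] is replaced by the elementary function

$$
A(x_1,x_2;\rho)=\frac2\pi\operatorname{med}\Big\{|\operatorname{as}(x_1)+\operatorname{as}(x_2)|-\frac\pi2,\ \ \arcsin\rho,\ \ \frac\pi2-|\operatorname{as}(x_1)-\operatorname{as}(x_2)|\Big\}. \tag{7}
$$

**Theorem 1.** *Let $(M_j,S_j,\Theta_j)$, $j=1,2,3$, be independent copies of $(M,S,\Theta)$. The copula $C_{\rm me}(\rho,\beta,G)$ has*

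$$
\tau=\mathbb E\,A(\beta_1Q,\beta_2Q;\rho),\qquad \rho_S=3\,\mathbb E\,A(Q_1,Q_2;\rho),
$$

*where*

$$
Q=\frac{M_1-M_2}{\sqrt{S_1^2+S_2^2-2S_1S_2\cos(\Theta_1-\Theta_2)}},\qquad
Q_i=\frac{\beta_i(M_3-M_i)-S_i\cos\Theta_i}{S_3}.
$$

**Remark 1.** The formulas of [11] follow on integrating out the normal variables. For example, in a normal location-scale mixture, $Q$ has the law of $V/\chi_2$ with $V=(W_1-W_2)/\sqrt{W_1+W_2}$. With $\Phi$ and $\Phi_2$ the univariate and bivariate standard normal cdf's, Lemma 1 below gives

$$
\mathbb E\,A(x_1/\chi_2,x_2/\chi_2;\rho)=4\Phi_2(x_1,x_2;\rho)-2\Phi(x_1)-2\Phi(x_2)+1.
$$

Since $V$ is symmetric, $\tau=4\,\mathbb E\,\Phi_2(\beta_1V,\beta_2V;\rho)-1$.

### 3.2. Properties

Call $G$ *conditionally unimodal* if $S\cos\Theta$ has a unimodal distribution given $M$. Normal location-scale mixtures have this property.

**Proposition 1.** *For $C_{\rm me}(\rho,\beta,G)$, the following hold.*

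*(i) Both $\tau$ and $\rho_S$ are strictly increasing in $\rho$.*

*(ii) Put $a_i=\operatorname{as}(\beta_iQ)$. As $\rho$ varies, $\tau$ fills the interval*

$$
\Big[\tfrac2\pi\mathbb E|a_1+a_2|-1,\ \ 1-\tfrac2\pi\mathbb E|a_1-a_2|\Big],
$$

*whose length is $2-\frac4\pi\mathbb E\operatorname{as}(|Q|\max_i|\beta_i|)$.*

*(iii) If $\beta=(b,b)$, then $\tau$ is nondecreasing in $b\ge0$. So is $\rho_S$ if $G$ is conditionally unimodal.*

Part (ii) quantifies the loss of range discovered in [11]: the total loss depends on $\beta$ only through $\max_i|\beta_i|$. The behaviour of $\rho_S$ in (iii) was observed numerically in [11] for the generalized hyperbolic skew-$t$ copula.

## 4. Kendall's tau and Spearman's rho for skew-elliptical copulas

### 4.1. Formulas

Let $R_1,R_2,R_3$ be independent with law $H$. Define

$$
K=\frac{\min(R_1,R_2)}{\max(R_1,R_2)},\qquad
\Lambda(t)=\mathbb E\Big[K-\frac{(K-t)_+^2}{K(1-t^2)}\Big]\quad(0\le t<1), \tag{8}
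$$

and put $\psi_i=\arctan\big(\alpha_{-i}\sqrt{1-\rho^2}\big)$.

**Theorem 2.** *Let $\rho\in(-1,1)$ and $\alpha\in\mathbb R^2$, and let $H$ be any distribution on $(0,\infty)$.*

*(i) Kendall's tau of $C_{\rm se}(\rho,\alpha,H)$ is*

$$
\tau=\frac2\pi\arcsin\rho-\frac1\pi\sum_{i=1}^2\delta_i\int_0^{\psi_i}\Lambda(h_i\cos y)\,dy. \tag{9}
$$

*If $H$ is degenerate, this equals*

$$
\tau_\circ=\frac2\pi\big(2\arcsin\rho-\arcsin\rho^\dagger-\delta_1\psi_1-\delta_2\psi_2\big). \tag{10}
$$

*(ii) Spearman's rho is $\rho_S=3\,\mathbb E\,A(Q_1,Q_2;\rho^\dagger)$, where*

$$
Q_i=\frac{\alpha_i^\dagger(R_3L_3-R_iL_i)-R_i\sqrt{1-L_i^2}\cos\Theta_i}{R_3\sqrt{1-L_3^2}},
$$

*the $L_j$ are uniform on $(0,1)$, the $\Theta_i$ are uniform on $[0,2\pi)$, and all the variables are independent.*

**Remark 2.** Given $K$, the integrals in (9) are elementary. For $\delta_i\ne0$, let

$$
\Omega_i(y)=(1+K^2)\arctan\frac{\tan y}{\delta_i}-2K\arctan\frac{h_i\sin y}{\delta_i}-\delta_iy.
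$$

Then $\Omega_i'(y)=\delta_i(K-h_i\cos y)^2/(1-h_i^2\cos^2y)$. Hence the $i$th term of the sum in (9) is

$$
\mathbb E\Big[K\delta_i\psi_i-\frac{\Omega_i(\psi_i)-\Omega_i(\psi_i^K)}{K}\Big],\qquad
\psi_i^K=\operatorname{sgn}(\psi_i)\min\Big\{|\psi_i|,\ \arccos\min\Big(1,\frac K{h_i}\Big)\Big\}.
$$

### 4.2. Properties

Let $c_0=4/\pi-9/8=0.148\ldots$

**Theorem 3.** *For every $\alpha\in\mathbb R^2$ and every $H$, Kendall's tau of $C_{\rm se}(\rho,\alpha,H)$ is continuous in $\rho\in[-1,1]$ and continuously differentiable on $(-1,1)$, where*

$$
c_0\ \le\ \sqrt{1-\rho^2}\;\frac{\partial\tau}{\partial\rho}\ \le\ \frac4\pi. \tag{11}
$$

*The upper constant is best possible for every $H$. The best lower constant valid for all $H$ is at most $4/\pi-\frac43\sqrt{2/3}=0.184\ldots$*

Under asymmetry, $\tau$ depends on $H$. The next result measures how far it can move from (2).

**Proposition 2.** *(i) Every skew-elliptical copula satisfies*

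$$
\Big|\tau-\frac2\pi\arcsin\rho\Big|\le\sum_{i=1}^2\Big(|\delta_i|-\frac2\pi\arcsin|\delta_i|\Big)\le2\sqrt{1-\frac4{\pi^2}}-\frac4\pi\arccos\frac2\pi=0.421\ldots,
$$

*and the last number is the supremum of the left side.*

*(ii) Suppose $\alpha_1\alpha_2\delta_1\delta_2\ge0$, as holds under equi-skewness or single-skewness. Then $\tau$ lies between $\frac2\pi\arcsin\rho$ and $\tau_\circ$, and every value strictly between them occurs for some $H$.*

For the skew-normal copula, conditions on the sign of the departure from (2) were given in [8].

### 4.3. Skew-normal and AC skew-$t$ copulas

**Corollary 1.** *For a skew-normal scale mixture copula, (9) holds with*

$$
\Lambda(t)=\frac{2t}{1-t^2}\Big[1-\frac4\pi\,\mathbb E\arctan\big(t\sqrt{W_1/W_2}\big)\Big],
$$

*where $W_1,W_2$ are independent copies of the mixing variable.*

For the skew-normal copula, $W_1/W_2=1$. For the AC skew-$t$ copula with $\nu$ degrees of freedom, $W_1/W_2$ has the $F_{\nu,\nu}$ distribution.

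Monotonicity of a rank correlation is usually proved by showing that the copulas increase pointwise. That route is unavailable for Theorem 3.

**Proposition 3.** *Let $C_\rho$ be the skew-normal copula with $\alpha=(10,-2)$. Then $C_{0.6}(u,u)>C_{0.8}(u,u)$ for all sufficiently small $u>0$.*

The proof compares tail orders. Much finer skew-normal tail asymptotics are studied in [3, 6].

### 4.4. Equi-skew and single-skew cases

Say that $H$ has a *unimodal generator* if $Y=RU$ has a density that is nonincreasing in $\|y\|$. All skew-normal scale mixtures are of this type.

**Proposition 4.** *Spearman's rho of $C_{\rm se}(\rho,\alpha,H)$ is strictly increasing in $\rho$ in each of the following cases:*

*(i) $|\alpha_1|=|\alpha_2|$ and $H$ has a unimodal generator;*

*(ii) $\alpha_1\alpha_2=0$ and $H$ is arbitrary.*

## 5. Invertibility

Lu [11, Section 5] discusses recovering $\rho$ from a rank correlation when the other parameters are known. Theorem 3 shows that this is always possible with Kendall's tau, and that the inversion is uniformly stable.

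**Corollary 2.** *For every $\alpha$ and $H$, the map $\rho\mapsto\tau$ is an increasing homeomorphism of $[-1,1]$. Let $\hat\rho_n$ be the preimage of the sample Kendall's tau of $n\geq2$ independent observations with continuous marginals and copula $C_{\rm se}(\rho,\alpha,H)$. Then, for $\varepsilon>0$,*

$$
\Pr\{|\arcsin\hat\rho_n-\arcsin\rho|\ge\varepsilon\}\le2\exp\big(-\lfloor n/2\rfloor c_0^2\varepsilon^2/2\big).
$$

## 6. Concluding remarks

The rank correlation formulas of [11] do not need normality: invariance under rotations about one axis is enough. For skew-elliptical copulas, Kendall's tau depends on the radial distribution only through the ratio of two radii, and it identifies $\rho$ whenever $\alpha$ and $H$ are given.

Our formula for Spearman's rho is less explicit, because it involves three observations and the reflection argument applies to two. Whether $\rho_S$ increases with $\rho$ outside the cases of Proposition 4 remains open.

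## 7. Mathematical proofs

### 7.1. Useful lemmas

For $|\rho|<1$, let $\mathcal E_\rho=\{x\in\mathbb R^2:x^\top\varrho(\rho)^{-1}x<1\}$. The first lemma measures the overlap of two arcs, a device familiar for elliptical copulas; see, for example, [12].

**Lemma 1.** *(i) $A(x_1,x_2;\rho)=\mathbb E\operatorname{sgn}(x_1+\cos\Theta)\operatorname{sgn}(x_2+\cos(\Theta-\arccos\rho))$.*

*(ii) $A$ is even in $x=(x_1,x_2)$ and absolutely continuous in each argument. If $|\rho|<1$, $x\notin\partial\mathcal E_\rho$ and $|x_1|,|x_2|\ne1$, then $A$ is continuously differentiable near $(x,\rho)$, with*

$$
\frac{\partial A}{\partial\rho}=\frac{2\cdot1\{x\in\mathcal E_\rho\}}{\pi\sqrt{1-\rho^2}},\qquad
\frac{\partial A}{\partial x_i}=\frac2\pi\operatorname{sgn}(x_{-i}-\rho x_i)\operatorname{as}'(x_i)\,1\{x\notin\mathcal E_\rho\}. \tag{12}
$$

**Proof.** Put $a_i=\operatorname{as}(x_i)$ and $\theta=\arccos\rho$. The two signs are positive on arcs of half-lengths $\pi/2+a_i$, whose centres are $\theta$ apart. Half the length of their symmetric difference equals:

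- $|a_1-a_2|$ if $\theta\le|a_1-a_2|$, when the arcs are nested;
- $\pi-|a_1+a_2|$ if $\theta\ge\pi-|a_1+a_2|$, when the arcs or their complements do not overlap;
- $\theta$ otherwise.

Since $|a_1-a_2|+|a_1+a_2|\le\pi$, the expectation in (i) is $1-\frac2\pi\operatorname{med}\{|a_1-a_2|,\theta,\pi-|a_1+a_2|\}$, which is (7).

Evenness and absolute continuity are clear from (7). The third case above is $|\rho-\sin a_1\sin a_2|<\cos a_1\cos a_2$, which is equivalent to $x\in\mathcal E_\rho$. This gives the derivative in $\rho$.

Next, $(y,x_2)\in\mathcal E_\rho$ exactly when $(x_2-\rho y)^2<(1-\rho^2)(1-y^2)$. Conditioning on $\cos\Theta=-y$ in (i) therefore gives

$$
A(x_1,x_2;\rho)=\int_{-1}^1\operatorname{sgn}(x_1-y)\operatorname{sgn}(x_2-\rho y)\,1\{(y,x_2)\notin\mathcal E_\rho\}\frac{dy}{\pi\sqrt{1-y^2}}.
$$

This yields the derivative in $x_1$, and that in $x_2$ follows by symmetry. All three derivatives are continuous on the stated set. ∎

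**Lemma 2.** *With the notation (4), put $s=1-\rho^2$ and $w_i=1-c\alpha_i\delta_i$. Then:*

*(i) $\cos\psi_i=c/h_i$, $\ \sin\psi_i=c\sqrt s\,\alpha_{-i}/h_i$, and $w_1+w_2=1+c^2$;*

*(ii) $\sqrt{1-\rho^{\dagger2}}=c\sqrt s/(h_1h_2)$, $\ \alpha^{\dagger\top}\varrho(\rho^\dagger)^{-1}\alpha^\dagger=(1-c^2)/c^2$, and $\operatorname{sgn}(\alpha^\dagger_{-i}-\rho^\dagger\alpha_i^\dagger)=\operatorname{sgn}\alpha_{-i}$;*

*(iii) with $\alpha$ fixed,*

$$
\frac{\partial\alpha_i^\dagger}{\partial\rho}=\frac{w_i\sin\psi_i}{h_i^2\sqrt s},\qquad
\frac{\partial\rho^\dagger}{\partial\rho}=\frac{1-\sum_iw_i\sin^2\psi_i}{h_1h_2}.
$$

**Proof.** From $\delta_i=c(\alpha_i+\rho\alpha_{-i})$ we get

$$
h_i^2=c^2(1+s\alpha_{-i}^2),\qquad \delta_{-i}-\rho\delta_i=cs\alpha_{-i},\qquad c\,\alpha^\top\delta=\delta^\top\mathrm P^{-1}\delta=1-c^2.
$$

These give (i).

The matrix $\varrho(\rho^\dagger)$ is the correlation matrix of $\mathrm P-\delta\delta^\top$. We have $\det(\mathrm P-\delta\delta^\top)=c^2s$ and $\delta^\top(\mathrm P-\delta\delta^\top)^{-1}\delta=(1-c^2)/c^2$. Also, $\alpha_{-i}^\dagger-\rho^\dagger\alpha_i^\dagger=(\delta_{-i}-\rho\delta_i)/(h_i^2h_{-i})$. This proves (ii).

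Finally, $\partial c/\partial\rho=-c^3\alpha_1\alpha_2$, so $\partial\delta_i/\partial\rho=c\alpha_{-i}w_i$. We have $d\alpha_i^\dagger/d\delta_i=h_i^{-3}$. As a function of $(\rho,\delta)$, the quantity $\rho^\dagger$ has partial derivatives $1/(h_1h_2)$ and $-cs\alpha_{-i}/(h_i^3h_{-i})$. The chain rule gives (iii). ∎

The next lemma takes the place of normal independence. For $0<\kappa\le1$, put

$$
g_\kappa(t)=(1-\kappa t)+(1-t/\kappa)_+,\qquad 0\le t\le1.
$$

**Lemma 3.** *Let $Y=RU$ and $Y'=R'U'$ be independent copies of the spherical vector in Section 2.2. Given $Y_3>0$ and $Y_3'>0$, the variable $T=|Y_3-Y_3'|/\|Y-Y'\|$ has density and cdf*

$$
g(t)=2\,\mathbb E(1-tR'/R)_+=\mathbb E\,g_K(t),\qquad \Gamma(t)=t+\tfrac12(1-t^2)\Lambda(t),\qquad 0\le t<1. \tag{13}
$$

**Proof.** Work first without conditioning, and let $N=(Y-Y')/\|Y-Y'\|$. The law of $(N,U')$ is unchanged when the same orthogonal map is applied to both vectors. Any two unit vectors can be interchanged by a reflection, so the average of any test function over the orthogonal group is symmetric in its two arguments. Hence $(N,U')$ and $(U',N)$ have the same law.

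Let $\varphi$ be bounded, measurable and zero on $(-\infty,0]$. The conditions $N_3>0$ and $Y_3'>0$ imply $Y_3>0$. Therefore

$$
\begin{aligned}
\mathbb E\,\varphi(N_3)1\{Y_3>0,Y_3'>0\}
&=\mathbb E\,\varphi(N_3)1\{U_3'>0\}=\mathbb E\,\varphi(U_3')1\{N_3>0\}\\
&=\mathbb E\,\varphi(U_3')1\{RU_3>R'U_3'\}=\frac14\int_0^1\varphi(t)\,\mathbb E(1-tR'/R)_+\,dt.
\end{aligned}
$$

The last step uses that $U_3$ and $U_3'$ are independent and uniform on $(-1,1)$.

The conditioning event has probability $1/4$, and $N_3$ is symmetric given that event. This gives the first expression for $g$. Symmetrizing in $R$ and $R'$ gives the second. Finally,

$$
\int_0^tg_\kappa(v)\,dv=t+\frac\kappa2(1-t^2)-\frac{(\kappa-t)_+^2}{2\kappa},
$$

which gives $\Gamma$. ∎

The last lemma is the inequality behind Theorem 3.

**Lemma 4.** *Fix $\kappa\in(0,1]$ and $c\in(0,1)$. For $h\in[c,1]$, put $\psi=\arccos(c/h)$ and define*

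$$
m=\frac1c\int_0^cg_\kappa(t)\,dt,\qquad
\ell(h)=\sin\psi\int_0^\psi\big[m-g_\kappa(h\cos y)\big]\cos y\,dy. \tag{14}
$$

*Then $m\le2$, and $\ell$ is continuous, nonnegative and nondecreasing. On $(c,1)$ it is continuously differentiable and satisfies*

$$
J:=2-m+(1+c^2)\ell(h)+\frac{(1-h^2)(h^2-c^2)}{h}\,\ell'(h)\le\frac{9\pi}{16}. \tag{15}
$$

**Proof.** *Step 1: an integral form for $J$.* Write $u=\sin\psi$, $\bar u=\cos\psi=c/h$, and

$$
\gamma(t)=-g_\kappa'(t)=\kappa+\kappa^{-1}1\{t<\kappa\}.
$$

Since $g_\kappa(0)=2$, Fubini's theorem gives

$$
2-m=\int_0^c\Big(1-\frac tc\Big)\gamma(t)\,dt,\qquad
\ell(h)=u^2\int_0^c\frac tc\,\gamma(t)\,dt+u\int_c^h\sqrt{1-\frac{t^2}{h^2}}\,\gamma(t)\,dt.
$$

As $\gamma$ is a positive step function and $u$ increases with $h$, all assertions except (15) follow.

The coefficient of $\ell'$ in (15) is $(1-h^2)u^2h$, and $h\,du/dh=\bar u^2/u$. Differentiating and using $c=h\bar u$, we obtain

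$$
J=\int_0^hf(t/h)\gamma(t)\,dt,\qquad f=f_1+(1-h^2)f_2,
$$

where

$$
f_1(v)=\begin{cases}1-\bar u^3v,&v\le\bar u,\\ u(1+\bar u^2)\sqrt{1-v^2},&v>\bar u,\end{cases}
\qquad
f_2(v)=\begin{cases}u^2\bar u\,v,&v\le\bar u,\\ u^3v^2/\sqrt{1-v^2},&v>\bar u.\end{cases}
$$

Both functions are continuous at $\bar u$. Their integrals over $(0,1)$ are

$$
I_1=\tfrac12\big[\bar u+u(2-u^2)\psi\big],\qquad I_2=\tfrac12\big[u^2\bar u+u^3\psi\big].
$$

Keeping $\psi$ fixed, put $I(\eta)=I_1+(1-\eta)I_2$ for $\eta\in[0,1]$.

*Step 2: for all $\eta\in[0,1]$,*

$$
(1+\eta)I(\eta)\le9\pi/16. \tag{16}
$$

Let $z=\eta u^2$. Since $\psi\le\pi/2-\bar u$,

$$
2I(\eta)=\bar u(1+u^2-z)+u(2-z)\psi\le\frac\pi2u(2-z)+\bar u(1-u)(1-u-z).
$$

The identity $(1+\eta)u=1+z-(1-u)(1-\eta u)$ then gives

$$
2(1+\eta)I(\eta)\le\frac\pi2(1+z)(2-z)-(1-u)\Big[\frac\pi2(2-z)(1-\eta u)-(1+\eta)\bar u(1-u-z)\Big].
$$

The square bracket is nonnegative. This is clear if $z\ge1-u$. Otherwise $z\le u$ forces $z<1/2$, and then

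$$
(1+\eta)\bar u(1-u-z)\le2(1-\eta u)\le\tfrac\pi2(2-z)(1-\eta u).
$$

As $(1+z)(2-z)\le9/4$, inequality (16) follows.

*Step 3: conclusion.* Suppose first that $\kappa\ge h$. Since $\kappa+\kappa^{-1}$ decreases on $(0,1]$,

$$
J=(\kappa+\kappa^{-1})\,h\,I(h^2)\le(1+h^2)I(h^2),
$$

and (16) applies.

Now suppose that $\lambda=\kappa/h<1$. Then

$$
J=\lambda h^2I(h^2)+\int_0^1f(\lambda v)\,dv.
$$

The function $f_1$ is concave, because its slope at $\bar u$ drops from $-\bar u^3$ to $-\bar u-\bar u^3$. Thus $\int_0^1f_1(\lambda v)\,dv$ is concave in $\lambda$. At $\lambda=1$ it has value $I_1$ and left derivative $f_1(1)-I_1=-I_1$, so it is at most $(2-\lambda)I_1$. Also, $f_2(v)/v$ is nondecreasing, so $\int_0^1f_2(\lambda v)\,dv\le\lambda I_2$. Consequently,

$$
J\le\lambda\,(1+h^2)I(h^2)+(1-\lambda)\,2I(1).
$$

Apply (16) with $\eta=h^2$ and with $\eta=1$. ∎

### 7.2. Proofs of the results in Section 3

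**Proof of Theorem 1.** Let $X^{(j)}$ be the vector (3) built from $(M_j,S_j,\Theta_j)$. Write the planar vector

$$
S_1(\cos\Theta_1,\sin\Theta_1)-S_2(\cos\Theta_2,\sin\Theta_2)
$$

in polar coordinates $(D,\Theta^*)$. Its length $D$ is almost surely positive and is the denominator of $Q$. By rotational invariance, $\Theta^*$ is uniform and independent of $(M_1,M_2,D)$. Moreover,

$$
(X^{(1)}-X^{(2)})/D=\big(\beta_1Q+\cos\Theta^*,\ \beta_2Q+\cos(\Theta^*-\arccos\rho)\big).
$$

The formula for $\tau$ follows from (1) and Lemma 1(i).

For $\rho_S$, divide $X_1^{(3)}-X_1^{(1)}$ and $X_2^{(3)}-X_2^{(2)}$ by $S_3$. After shifting the uniform angle $\Theta_2$, these become $Q_1+\cos\Theta_3$ and $Q_2+\cos(\Theta_3-\arccos\rho)$. Since $\Theta_3$ is independent of $(Q_1,Q_2)$, the same lemma applies. ∎

**Proof of Proposition 1.** By (12), for $\rho<\rho'$,

$$
\rho_S(\rho')-\rho_S(\rho)=\frac6\pi\int_\rho^{\rho'}\Pr\{(Q_1,Q_2)\in\mathcal E_r\}\frac{dr}{\sqrt{1-r^2}}. \tag{17}
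$$

The same identity holds for $\tau$, with factor $2/\pi$ and event $\{Q\beta\in\mathcal E_r\}$.

Both probabilities are positive. Indeed, take all $(M_j,S_j)$ near one point of the support of $G$ in $\mathbb R\times(0,\infty)$, with $\Theta_1$ near $\pi/2$ and $\Theta_2$ near $3\pi/2$. This event has positive probability and makes $Q,Q_1,Q_2$ arbitrarily small. This proves (i).

For (ii), evaluate (7) at $\rho=\pm1$ and use $|a_1+a_2|+|a_1-a_2|=2\max_i|a_i|$.

For (iii), both coefficients equal $1$ at $\rho'=1$. It therefore suffices to show that the two probabilities are nonincreasing in $b$. For $\tau$ this is immediate.

For $\rho_S$, condition on $M_1,M_2,M_3,S_3$. The event in (17) is

$$
(S_1\cos\Theta_1,S_2\cos\Theta_2)\in b\,(M_3-M_1,M_3-M_2)+S_3\mathcal E_r.
$$

The two coordinates on the left are conditionally independent, symmetric, unimodal and atomless. Their joint law is thus a mixture of uniform laws on centred rectangles. By Anderson's theorem [1], for convex sets $B_1,B_2$ symmetric about the origin, the area of $B_1\cap(B_2+bv)$ is nonincreasing in $b\ge0$. This proves the claim. ∎

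### 7.3. Proofs of the results in Section 4

**Proof of Theorem 2.** Part (ii) is Theorem 1 applied to (6).

For (i), the variable $Q$ associated with $G_H$ satisfies $|Q|=q(T)$, where $q(t)=t/\sqrt{1-t^2}$ and $T$ is as in Lemma 3. Hence

$$
\tau=\int_0^1a(t)g(t)\,dt,\qquad a(t)=A\big(\alpha_1^\dagger q(t),\alpha_2^\dagger q(t);\rho^\dagger\big). \tag{18}
$$

By Lemma 1, $a(t)$ is the conditional mean of $\operatorname{sgn}(b_1^\top U)\operatorname{sgn}(b_2^\top U)$ given $|U_3|=t$. These signs differ with unconditional probability $\arccos(\rho)/\pi$, and $|U_3|$ is uniform. Thus $\int_0^1a(t)\,dt=\frac2\pi\arcsin\rho$.

The function $a$ is absolutely continuous by (7). Lemma 2(ii) shows that $q(t)\alpha^\dagger\in\mathcal E_{\rho^\dagger}$ exactly when $t<c$. Also, $|\alpha_i^\dagger|q(t)<1$ exactly when $t<h_i$. So (12) and Lemma 2(ii) give, almost everywhere,

$$
a'(t)=\frac2\pi\sum_{i=1}^2\frac{\operatorname{sgn}(\alpha_{-i})\,\delta_i\,1\{c<t<h_i\}}{(1-t^2)\sqrt{h_i^2-t^2}}. \tag{19}
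$$

Integrating by parts and using (13),

$$
\tau-\frac2\pi\arcsin\rho=-\int_0^1(\Gamma(t)-t)\,a'(t)\,dt
=-\frac1\pi\sum_{i=1}^2\operatorname{sgn}(\alpha_{-i})\,\delta_i\int_c^{h_i}\frac{\Lambda(t)\,dt}{\sqrt{h_i^2-t^2}}.
$$

The substitution $t=h_i\cos y$ and Lemma 2(i) give (9).

If $K=1$, then $1-\Gamma(t)=2(1-t)-(1-t^2)$. Insert this in $\tau=a(0)+\int_0^1(1-\Gamma)a'\,dt$. Formula (10) follows from

$$
a(0)=\tfrac2\pi\arcsin\rho^\dagger,\qquad
\int_0^1(1-t)a'\,dt=\tfrac2\pi\arcsin\rho-a(0),\qquad
\int_0^1(1-t^2)a'\,dt=\tfrac2\pi\sum_i\delta_i\psi_i.\qquad∎
$$

**Proof of Theorem 3.** We have $0\le\Lambda\le1$ by (8), and $\psi_i\to0$ as $\rho\to\pm1$. Hence (9) gives continuity at the endpoints. If $\alpha=0$, then (11) follows from (2). Assume $\alpha\ne0$ and $|\rho|<1$, so that $0<c<1$.

*Step 1: the derivative.* By (4), $(\rho,\alpha)\mapsto(\rho^\dagger,\alpha^\dagger)$ is a diffeomorphism of $(-1,1)\times\mathbb R^2$. Regard (18) as a function of $(\rho^\dagger,\alpha^\dagger)$. From (12) and Lemma 2,

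$$
\frac{\partial\tau}{\partial\rho^\dagger}=\frac{2h_1h_2\,\Gamma(c)}{\pi c\sqrt s},
$$

$$
\frac{\partial\tau}{\partial\alpha_i^\dagger}=\frac2\pi\operatorname{sgn}(\alpha_{-i})\int_c^{h_i}\frac{h_i\,t\,g(t)}{\sqrt{h_i^2-t^2}}\,dt
=\frac{2h_i^2}\pi\int_0^{\psi_i}g(h_i\cos y)\cos y\,dy.
$$

To justify this, note that $A$ is absolutely continuous in each argument, with total variation at most $2$. Fubini's theorem shows that $\tau$ is, in each variable, an indefinite integral of the displayed expression. These expressions are jointly continuous, so $\tau$ is continuously differentiable.

Lemma 2(iii) and $g=\mathbb E\,g_K$ now give

$$
\frac\pi2\sqrt{1-\rho^2}\,\frac{\partial\tau}{\partial\rho}=\mathbb E\,\Sigma_K,\qquad
\Sigma_\kappa=m-w_1\ell(h_1)-w_2\ell(h_2), \tag{20}
$$

with $m$ and $\ell$ as in (14). It suffices to prove $2-9\pi/16\le\Sigma_\kappa\le2$ for each $\kappa$. The difficulty is that one weight $w_i$ can be negative and arbitrarily large in size.

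*Step 2: a monotone quantity.* Put

$$
B=\frac{m-2+9\pi/16}{1+c^2},\qquad p=\frac{1+c^2}{1-c^2},\qquad x(h)=\sqrt{\frac{h^2-c^2}{1-h^2}}.
$$

Since $x'/x=(1-c^2)h/[(h^2-c^2)(1-h^2)]$, inequality (15) says that

$$
x(h)^p\,\big(B-\ell(h)\big)\ \text{ is nondecreasing on }(c,1). \tag{21}
$$

This function tends to zero as $h\downarrow c$. By continuity, $\ell\le B$ on $[c,1]$.

Because $w_1+w_2=1+c^2$ and $m\le2$, the two bounds on $\Sigma_\kappa$ follow from

$$
\sum_iw_i\big(B-\ell(h_i)\big)\ge0,\qquad \sum_iw_i\,\ell(h_i)\ge0. \tag{22}
$$

Both inequalities are now clear when $w_1,w_2\ge0$.

*Step 3: a negative weight.* By symmetry, suppose $w_1<0$. Then $c\alpha_1\delta_1=1-w_1>0$ and $c\alpha_2\delta_2=w_1-c^2<0$. In particular, $c<h_i<1$ for both $i$. Lemma 2(i) gives $x(h_i)=c\sqrt s\,|\alpha_{-i}|/|\delta_i|$, so

$$
r:=\frac{x(h_1)}{x(h_2)}=\frac{c^2-w_1}{1-w_1}\in(c^2,1),\qquad
-\frac{w_1}{w_2}=\frac{r-c^2}{1-c^2r}.
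$$

The last fraction is at most $r^p$. Indeed, both equal $1$ at $r=1$, and on $(c^2,1)$,

$$
r\frac{d}{dr}\log\frac{r-c^2}{1-c^2r}=\frac{1-c^4}{1+c^4-c^2(r+1/r)}\ge\frac{1-c^4}{(1-c^2)^2}=p.
$$

Since $r<1$, we have $h_1<h_2$. Thus (21) yields

$$
B-\ell(h_2)\ge r^p\big(B-\ell(h_1)\big)\ge-\frac{w_1}{w_2}\big(B-\ell(h_1)\big),
$$

which is the first inequality in (22). The second holds because $\ell(h_1)\le\ell(h_2)$ gives $\sum_iw_i\ell(h_i)\ge(1+c^2)\ell(h_2)\ge0$. This proves (11).

*Step 4: the constants.* Take $\alpha=(n,n)$ and let $\rho\to1$. Then $\psi_i\to0$, and (20) tends to $\Gamma(c)/c$ with $c=(1+4n^2)^{-1/2}$. As $n\to\infty$ this tends to $g(0)=2$. So the upper constant is sharp for every $H$.

For degenerate $H$, we have $m=2-c$ and $\ell(h)=h\psi\sin\psi$. Take $0<\theta_1<\theta_2<\pi/2$, $\rho=\cos(\theta_2-\theta_1)$ and $\alpha=n(\sin\theta_2,-\sin\theta_1)$. As $n\to\infty$, $h_i\to\sin\theta_i$ and (20) tends to

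$$
2-\frac\pi2\,\frac{\tan\theta_2\sin\theta_2-\tan\theta_1\sin\theta_1}{\tan\theta_2-\tan\theta_1}.
$$

Letting both angles tend to $\arcsin\sqrt{2/3}$ gives $2-\frac\pi2\cdot\frac43\sqrt{2/3}$, which proves the last assertion. ∎

**Proof of Proposition 2.** The expression inside the expectation in (8) equals $K$ for $K\le t$, and $[2t-t^2(K+1/K)]/(1-t^2)$ for $K\ge t$. It increases with $K\in(0,1]$. Therefore

$$
0\le\Lambda(t)\le\frac{2t}{1+t}, \tag{23}
$$

with equality on the right for degenerate $H$.

The first bound in (i) follows from (9) and

$$
\frac{|\delta_i|}\pi\int_0^{\pi/2}\frac{2h_i\cos y}{1+h_i\cos y}\,dy=|\delta_i|-\frac2\pi\arcsin|\delta_i|.
$$

The right side is largest at $h_i=2/\pi$, which gives the second bound. For sharpness, take $H$ degenerate, $\rho=1-8/\pi^2$ and $\alpha=(n,n)$. As $n\to\infty$, we have $\psi_i\to\pi/2$ and $\delta_i\to\sqrt{1-4/\pi^2}$.

Under the hypothesis of (ii), the numbers $\delta_1\psi_1$ and $\delta_2\psi_2$ do not have opposite signs. The bounds then follow from (9) and (23). Now let $\log R$ be normal with standard deviation $\sigma\ge0$. Then $\tau$ is continuous in $\sigma$ and equals $\tau_\circ$ at $\sigma=0$. As $\sigma\to\infty$, we have $\Lambda\le\mathbb EK\to0$, so $\tau\to\frac2\pi\arcsin\rho$. Every intermediate value therefore occurs. ∎

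**Proof of Corollary 1.** By (13), $g(t)=2\Pr\{R|U_3|>tR'\}$. Here we may take $R'=\sqrt{W_1}\chi_3$ and $RU_3=\sqrt{W_2}Z$, with $Z$ standard normal. The Student distribution with three degrees of freedom gives

$$
\Pr\{|Z|>y\chi_3\}=1-\frac2\pi\Big(\arctan y+\frac y{1+y^2}\Big).
$$

Integration yields $\Gamma(t)=2t-\frac4\pi t\,\mathbb E\arctan(t\sqrt{W_1/W_2})$. Solve (13) for $\Lambda$. ∎

**Proof of Proposition 3.** For $\rho=0.6$ we have $\delta=(8.8,4)/9$ and $\rho^\dagger=0.880\ldots$ For $\rho=0.8$ we have $\delta=(8.4,6)/\sqrt{73}$ and $\rho^\dagger=0.841\ldots$

By (6), $C_\rho$ is the copula of $V_i=\alpha_i^\dagger|Z_0|+Z_i$, $i=1,2$. Here $Z_0,Z_1,Z_2$ are jointly normal with standard margins, $Z_0$ is independent of the others, and $(Z_1,Z_2)$ has correlation $\rho^\dagger$.

In both cases $\alpha_i^\dagger>0$. Thus $V_i\ge Z_i$ always, and $V_i\le Z_i+1$ for both $i$ on an event of positive probability that depends only on $Z_0$. The standard normal tail estimates therefore give, as $x\to\infty$,

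$$
\log\Pr\{V_i\le-x\}\sim-\frac{x^2}2,\qquad
\log\Pr\{V_1\le-x,V_2\le-x\}\sim-\frac{x^2}{1+\rho^\dagger}.
$$

Both $u$-quantiles are then asymptotic to $-\sqrt{2\log(1/u)}$. Hence $\log C_\rho(u,u)/\log u\to2/(1+\rho^\dagger)$ as $u\downarrow0$. This exponent is smaller at $\rho=0.6$ than at $\rho=0.8$. ∎

**Proof of Proposition 4.** (i) Changing the sign of $X_2$ sends $(\rho,\alpha_1,\alpha_2)$ to $(-\rho,\alpha_1,-\alpha_2)$ and changes the sign of $\rho_S$. Changing both signs sends $\alpha$ to $-\alpha$ and preserves $\rho_S$. So we may assume $\alpha_1=\alpha_2\ge0$.

Then $w_i=(1+c^2)/2$ and $\sin^2\psi_i\le1-c^2$. By Lemma 2(iii), the common value $\alpha_1^\dagger=\alpha_2^\dagger\ge0$ is nondecreasing in $\rho$, and $\partial\rho^\dagger/\partial\rho\ge c^4/(h_1h_2)>0$.

A unimodal generator makes the conditional density of $Y_1$ given $Y_3$ nonincreasing in $|y_1|$. Hence $G_H$ is conditionally unimodal. The claim follows from (6) and Proposition 1(i) and (iii).

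(ii) We may assume $\alpha_1\ge0$ and $\alpha_2=0$. Then $b_1$ does not depend on $\rho$, and

$$
X_2=\rho X_1+\sqrt{1-\rho^2}\,Y_2,
$$

where $Y$ is conditioned on $Y_3>0$. The law of $(X_1,Y_2)$ does not depend on $\rho$.

Take three independent observations and symmetrize the formula for $\rho_S$ in (1) over their six orderings. The resulting kernel, including the factor $3$, equals $1$ if at most one pair is discordant and $-1$ otherwise. A pair is discordant exactly when its slope in the $(X_1,Y_2)$ plane is below $-\rho/\sqrt{1-\rho^2}$. If $\xi$ is the median of the three slopes, it follows that

$$
\rho_S=1-2\Pr\big\{\xi<-\rho/\sqrt{1-\rho^2}\big\}.
$$

Choose $r_0>0$ with $\Pr\{R>r_0\}>0$. The support of $(X_1,Y_2)$ contains the half-disc $\{(x,y):x\ge0,\ x^2+y^2\le r_0^2\}$. With positive probability, the three observations therefore have all their slopes in any prescribed open interval. So $\xi$ has full support, and $\rho_S$ is strictly increasing. ∎

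### 7.4. Proof of the result in Section 5

**Proof of Corollary 2.** The first assertion follows from Theorem 3 and the values $\tau=\pm1$ at $\rho=\pm1$. If $\hat\tau_n$ is the sample Kendall's tau, then (11) gives

$$
c_0\,|\arcsin\hat\rho_n-\arcsin\rho|\le|\hat\tau_n-\tau|.
$$

The statistic $\hat\tau_n$ is a U-statistic of order two with kernel in $[-1,1]$. Hoeffding's inequality [9] gives $\Pr\{|\hat\tau_n-\tau|\ge t\}\le2\exp(-\lfloor n/2\rfloor t^2/2)$. Take $t=c_0\varepsilon$. ∎
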